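# Isotropy implies homogeneity for point processes, with an application to cosmology

Claude

*Autonomous unpublished manuscript*

**Abstract:** Estimators of the $K$ function presuppose a positive intensity. For galaxies, a main argument for this assumption is that deep counts look the same in all directions, and whether this rules out a fractal universe has been disputed. This work answers the mathematical question for every infinite point process on $\mathbb R^d$, $d\ge2$, that is viewed from a typical event. Nothing is assumed about moments, mixing or self-similarity. The answer depends only on the quadrupole of the directions to the events out to depth $R$. With probability one, the process is asymptotically uniform if and only if the quadrupole tends to 0. It has positive intensity if and only if a smoothly weighted quadrupole is square integrable in $\log R$. Apart from scales on which the counts nearly stop growing, the amount by which the fractal dimension falls short of $d$ is bounded above and below by universal multiples of the mean squared quadrupole. As a consequence, the quadrupole determines whether the rigid motion estimator of $K$ converges as a survey deepens.

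Key words: Point-stationarity; mass transport; reduced second moment function; cosmological principle; fractal dimension

AMS subject classifications: Primary 60G55; secondary 62M30, 28A80, 62P35.

Running title: Isotropy implies homogeneity

## 1. Introduction

The $K$ function of a point process is a ratio. Its numerator, the mean number of neighbors of a typical event, makes sense very generally. Its denominator, the intensity, is useful only if the process fills space at a positive density. Stein, Quashnock and Loh (2000) develop estimators of $K$ in order to learn how far the clustering of matter extends. They note the suggestion that clustering continues on all scales, in which case the intensity would be 0, and set against it the cosmological principle and the evidence reviewed by Peebles (1993). Much of that evidence concerns isotropy as seen from one place.

To ask whether such evidence implies positive intensity, one needs a model in which the intensity may vanish but the observer is not special. Point-stationary processes provide this model (Mecke 1967, Last and Thorisson 2009). They include the Palm versions of stationary processes, as well as the ranges of transient two-sided random walks and many other fractal sets. This work shows that for all of them, homogeneity is determined by the quadrupole that a single observer sees.

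The closest mathematical results we know of concern the small-scale structure of measures. Mattila (1995) and Mattila and Preiss (1995) study measures whose dipole vanishes in every ball centered on the support. Mayboroda and Volberg (2009) and Villa (2022) characterize rectifiability by the square integrability of a dipole, and Jaye, Nazarov and Tolsa (2018) study related square functions. These results use odd kernels and a normalization or density hypothesis tied to a prescribed dimension. Fefferman, Kenig and Pipher (1991) give a square function criterion for a quantitative form of absolute continuity, which assumes a doubling condition and uses centers throughout space. In our problem the dimension is unknown, there is no doubling condition, and information is available only at the events.

Section 2 describes the cosmological question and Section 3 defines the model and the statistics. Section 4 shows that a vanishing quadrupole forces the counts to be asymptotically proportional to volume, and gives an integral test for positive intensity. Section 5 gives a two-sided inequality between the squared quadrupole and the deficit in dimension, valid over any range of depths. Section 6 applies these results to the estimation of $K$ and to surveys of two narrow fields. Proofs are in the appendix.

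## 2. The isotropy of galaxy counts

A smooth distribution of matter that is isotropic about every point is homogeneous (Straumann 1974). Galaxies are discrete, however, and observers live only in galaxies. Mandelbrot (1982) therefore proposed a conditional cosmological principle, under which the universe is statistically the same as seen from any galaxy. Zähle (1988) expressed this idea through Palm measures. The principle allows the number of galaxies within distance $R$ to grow like $R^\delta$ with $\delta<3$. Coleman and Pietronero (1992) argued that galaxy catalogs behave in this way, so that statistics normalized by the sample intensity mainly reflect the depth of the survey.

Peebles (1993) objected that such a universe would not produce the smooth skies seen in deep surveys. In response to a question of his, Durrer et al. (1997) constructed fractals whose projections on the sky have very small voids, and concluded that an isotropic projection does not imply homogeneity. Their examples were much less isotropic than the observations, and they left open whether this was a defect of the construction. Sylos Labini and Baryshev (2010), who define spatial homogeneity as positive mean density, hold that the deduction of homogeneity from isotropy fails for distributions that are not smooth.

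Part of this position is correct. A rotation invariant law does not imply homogeneity, and a sky without large voids can still carry uneven counts. We show that when isotropy refers to the observed counts, the deduction needs no smoothness. We treat space as Euclidean and ignore evolution along the light cone.

## 3. Methodology

Let $d\ge2$ and let $M$ be a random locally finite subset of $\mathbb R^d$ containing 0, identified with its counting measure. Write $B_R$ for the closed ball of radius $R$ about 0 and $|A|$ for the volume of $A$. We assume throughout that $M$ is *point-stationary*: for every measurable $f\ge0$,

$$E\sum_{x\in M}f(M,x)=E\sum_{x\in M}f(M-x,-x).\tag{1}$$

Mecke (1967) shows that (1) holds if and only if there is a $\sigma$-finite, translation invariant measure $\Pi$ on nonempty configurations such that

$$\int\sum_{x\in M}f(M-x,x)\,\Pi(dM)=E\int f(M,x)\,dx.\tag{2}$$

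By Wiener's ergodic theorem (Becker 1981), averages over $B_R$ of the translates of a $\Pi$-integrable function converge $\Pi$-almost everywhere to a finite limit. Hence the intensity

$$\lambda=\lim_{R\to\infty}M(B_R)/|B_R|$$

exists and is finite almost surely. By Fatou's lemma, $\int\lambda\,d\Pi\le1$. Thus, conditional on $\lambda>\epsilon$, $M$ is the Palm version of an ordinary stationary point process. When $\lambda=0$ there is no such process.

For a symmetric matrix $A$, let $|A|$ be its Frobenius norm and $A^\circ=A-d^{-1}(\operatorname{tr}A)I$ its traceless part. The *unweighted quadrupole* $q_0(R)$ is the average of $(xx^T/|x|^2)^\circ$ over the events with $0<|x|\le R$. We also use a version with a smooth selection function. Define

$$N(R)=\sum_{x\in M}e^{-|x|^2/2R^2},\qquad S(R)=\frac1{N(R)}\sum_{x\in M}\frac{xx^T}{R^2}\,e^{-|x|^2/2R^2},$$

$$D(R)=\operatorname{tr}S(R)=\frac{RN'(R)}{N(R)},\qquad q(R)=\frac{S(R)^\circ}{D(R)},\tag{3}$$

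where $0/0=0$ throughout. Here $N$ is a smoothed count and $D$ is its slope on a log-log plot. The *quadrupole* $q(R)$ is the average of $(xx^T/|x|^2)^\circ$ with weights $w(|x|/R)$, where $w(r)=r^2e^{-r^2/2}$. In particular, $|q|\le1$. When $d=3$, $|q|^2$ is a constant multiple of the angular power at multipole 2 of the normalized, weighted counts.

## 4. Asymptotic theory when the quadrupole vanishes

**Theorem 1.** *Almost surely on the event that $M$ is infinite, the following are equivalent as $R\to\infty$:*

(a) $q_0(R)\to0$;

(b) $q(R)\to0$;

(c) $M(RA)/M(B_R)\to|A|/|B_1|$ *for every bounded Borel set $A$ whose boundary has volume 0.*

Thus, if the quadrupole tends to 0, so does every other nonconstant multipole, and $M(B_R)=R^{d+o(1)}$. Since (c) concerns only ratios of counts, it does not say whether $\lambda>0$. That is determined by the rate at which the quadrupole decays.

**Theorem 2.** *Almost surely on the event that $M$ is infinite, the following are equivalent:*

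(a) $q_0(R)\to0$ *and* $\int_1^\infty|q_0(R)|^2\,dR/R<\infty$;

(b) $\int_1^\infty|q(R)|^2\,dR/R<\infty$;

(c) $\lambda>0$.

For example, an observer who finds $|q_0(R)|=O\{(\log R)^{-a}\}$ for some $a>1/2$ lives in a universe of positive intensity.

The dipole cannot replace the quadrupole. Equally spaced events on a uniformly oriented line form a point-stationary process with a rotation invariant law. All of its odd multipoles vanish at every depth, yet $\lambda=0$. Nor can (1) be dropped, since the integer points on the coordinate axes have $q_0=q=0$ as seen from the origin.

## 5. Theory for processes that cluster on all scales

We next consider quadrupoles that need not vanish. Fix $\theta\in(0,d)$, which may be as small as we like, and let

$$b(R)=|q(R)|^2+1\{D(R)<\theta\}.$$

The indicator records the depths at which the counts have nearly stopped growing.

**Theorem 3.** *There is a constant $C$, depending only on $d$ and $\theta$, such that for every point-stationary process and all $0<r<R$,*

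$$\frac1C\int_r^R E\,b(s)\,\frac{ds}s-C\ \le\ \int_r^RE\{d-D(s)\}\,\frac{ds}s\ \le\ C\int_r^RE\,b(s)\,\frac{ds}s+C.\tag{4}$$

*Furthermore, almost surely on the event that the limits*

$$\delta=\lim_{R\to\infty}\frac{\log M(B_R)}{\log R},\qquad\beta=\lim_{R\to\infty}\frac1{\log R}\int_1^Rb(s)\,\frac{ds}s$$

*exist, we have $\beta/C\le d-\delta\le C\beta$.*

Consider a fractal of dimension $\delta$ whose counts keep growing with slope at least $\theta$. Its root mean square quadrupole is then of exact order $(d-\delta)^{1/2}$. In particular, such fractals of dimension 2 in $\mathbb R^3$ cannot be made to look arbitrarily isotropic, however they are constructed.

The indicator is needed in (4). For a large integer $L$, add to $\mathbb Z^d$ a clump of $L^d$ events at each point of $L\mathbb Z^d$. Take as origin a uniformly chosen event in a period, and let the diameter of the clumps tend to 0. An observer in a clump has $q=0$ by cubic symmetry. For the other observers only the clumps contribute to $S^\circ$, which gives $E|q(s)|^2=O(s/L)$ for $1\le s\le L$. So $\int_1^LE|q(s)|^2ds/s$ is bounded. The middle term of (4) is $E\log\{L^dN(1)/N(L)\}$, which is at least $\frac d2\log L-O(1)$.

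## 6. Application to galaxy surveys

Suppose we observe the $n$ events in $W=B_R$. The rigid motion estimator of $K$, as in Section 3 of Stein, Quashnock and Loh (2000), is

$$\tilde K(t)=\frac{|W|}{n(n-1)}\sum_{x\ne y\in M\cap W}\frac{1\{|x-y|\le t\}\,|W|}{|W\cap(W+x-y)|}.$$

**Corollary 1.** *Suppose $EM(B_t)<\infty$. The following holds almost surely on the event that $M$ is infinite and has two events within distance $t$ of each other. If $\int_1^\infty|q(R)|^2dR/R<\infty$, then $\tilde K(t)$ has a finite limit as $R\to\infty$. Otherwise $\limsup\tilde K(t)=\infty$.*

Thus the unbounded growth with depth that concerned Coleman and Pietronero occurs exactly when the integral test fails.

Deep surveys often cover little of the sky. Fix two spherical caps of the same angular radius, less than $\pi/2$, whose centers are neither equal nor antipodal. Let $n_1(R)$ and $n_2(R)$ be the sums of $w(|x|/R)$ over the events in these two fields, and let $c(R)=(n_1-n_2)/(n_1+n_2)$.

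**Corollary 2.** *If the law of $M$ is rotation invariant, then $E|q(R)|^2\le C\,E\,c(R)^2$, where $C$ depends only on $d$ and the caps. Hence, if $\int_1^\infty E\,c(R)^2\,dR/R<\infty$, then $\lambda>0$ almost surely on the event that $M$ is infinite.*

## 7. Summary

For an observer at a typical event, isotropy of the counts implies homogeneity, and the quadrupole is enough to decide the matter. Its convergence to 0 is equivalent to asymptotic uniformity, and its square integrability is equivalent to positive intensity. Its mean square measures the deficit in dimension as long as the counts keep growing.

Theorems 1 and 2 concern infinite depth. Inequality (4) applies at finite depth, but its constant comes from a compactness argument. A numerical bound on the dimension of the galaxy distribution would require an explicit constant, which we have not obtained.

## Appendix. Proofs

We write $C$ for constants that may change from line to line. We discard the null set of configurations that do not satisfy $M(B_R)=O(R^d)$. Measures $\mu$ on $\mathbb R^d$ are assumed to be nonzero, with $N_\mu(R)=\int e^{-|y|^2/2R^2}\mu(dy)<\infty$ for all $R$. Let $p_t$ be the centered normal density with covariance $tI$. Then $u_t=\mu*p_t$ solves $\partial_tu=\frac12\Delta u$. Put

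$$S_\mu(x,t)=\frac{\int(y-x)(y-x)^Tp_t(y-x)\,\mu(dy)}{t\,u_t(x)}=I+\frac{t\,\nabla^2u_t(x)}{u_t(x)},\tag{5}$$

and define $D_\mu$, $q_\mu$ and $b_\mu$ from $S_\mu$ as before. Thus $S(R)=S_M(0,R^2)$.

For an event $G$, let $M_G=\{x\in M:M-x\in G\}$. By (1), $M_G$ is almost surely empty if $P(G)=0$, and is point-stationary conditional on $G$ otherwise. We call $G$ *invariant* if $M_G=M$ on $G$.

### A.1. Consequences of point-stationarity

Part (ii) of the first lemma is the ratio maximal inequality of Becker (1983).

**Lemma 1.** (i) *For $r\le R$, $E\{N(R)/N(r)\}\le C(R/r)^d$.*

(ii) *For events $G,H$ and $a>0$,*
$$P\Big(G\cap\Big\{\sup_RM_H(B_R)/M_G(B_R)>a\Big\}\Big)\le CP(H)/a.$$

(iii) *For every $z$, $|S_M(z,t)-S_M(0,t)|=o\{1+D_M(0,t)\}$ as $t\to\infty$.*

*Proof.* By (1), the mean in (i) equals $E\sum_xe^{-|x|^2/2R^2}/N_{M-x}(r)$. Partition space into cubes $Q$ of diameter $r$. For $x\in Q$ we have $N_{M-x}(r)\ge e^{-1/2}M(Q)$. So the sum is at most $C\sum_Q\sup_Qe^{-|x|^2/2R^2}\le C(R/r)^d$.

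For (ii), first restrict the supremum to $R\le R_0$. By Besicovitch's covering theorem, at most $CM_H(B_{L+R_0})/a$ points $x\in M\cap B_L$ have $M-x$ in the event in question. Integrate with respect to $\Pi$, use (2), and let $L$ and then $R_0$ tend to $\infty$.

For (iii), let $t=R^2$. The events with $|x|>R^{3/2}$ contribute $o(1)$ to the sums defining $N$ and $NS$, and $N\ge1$. For the other events, moving the center to $z$ multiplies the Gaussian weight by $1+o(1)$ and changes $xx^T/R^2$ by $o(1+|x|^2/R^2)$, uniformly in $x$. ∎

Now let $u_t=M*p_t$ and $v_t=M_G*p_t$. In integrals with respect to $\Pi$, functions of position are evaluated at 0. By (2),

$$E\Big\{1_G\int p_t(z)F(M-z)\,dz\Big\}=\int v_tF\,d\Pi.\tag{6}$$

In particular, $\int u_t\,d\Pi=1$. The Cauchy–Schwarz inequality gives $|\nabla^ku_t|^2/u_t\le M*(|\nabla^kp_t|^2/p_t)$. These ratios are therefore $\Pi$-integrable, locally uniformly in $t$, and the same is true for $v$. Taking $k=1$,

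$$J(t):=t\int\frac{|\nabla u_t|^2}{u_t}\,d\Pi=tE\int p_t|\nabla\log u_t|^2\,dz\le d.$$

The next lemma adapts de Bruijn's identity (Stam 1959).

**Lemma 2.** (i) *The middle term of (4) differs from $\frac12\int_{r^2}^{R^2}J(t)\,dt/t$ by at most a constant depending only on $d$.*

(ii) $E\{1_G\int_0^\infty\!\int p_t|\nabla\log(v_t/u_t)|^2\,dz\,dt\}\le1$.

*Proof.* Let $h(t)=\int p_t\log u_t\,dz$. By Jensen's inequality, the derivatives of $\log u_t$ are bounded by polynomials in $\log(u_{2t}/u_t)$. Since $u_t\ge p_t$, they grow at most polynomially in $z$. Integration by parts then gives

$$h'(t)=\int p_t\Big(\frac{\Delta u_t}{u_t}-\frac12|\nabla\log u_t|^2\Big)dz.$$

By (6) and (2), the first term has mean $\int\Delta p_t\,dz=0$. Hence $Eh'(t)=-J(t)/(2t)$. The function $\log u_t(z)+|z|^2/2t$ is convex, so Jensen's inequality gives

$$\log u_t(0)-d/2\le h(t)\le\log u_{2t}(0).$$

By Lemma 1(i), $E|h(t)-\log u_t(0)|\le C$. Since $\int_r^R(d-D)\,ds/s=\log\{u_{r^2}(0)/u_{R^2}(0)\}$, this proves (i).

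For (ii), let $f=v/u\le1$. Direct calculation gives

$$(\partial_t-\tfrac12\Delta)(v\log f)=-\tfrac12v|\nabla\log f|^2,$$

with both sides read as 0 when $M_G$ is empty. The first two space derivatives of $v\log f$ are $\Pi$-integrable, by the bounds after (6) and $v\log^2f\le u$. By translation invariance, the Laplacian therefore has $\Pi$-integral 0. Also $-1/e\le\int v\log f\,d\Pi\le0$ for all $t$. Now integrate over $t$ and apply (6). ∎

The quantities in Lemma 2 are averages over positions. The next lemma passes from such averages to the position of the observer.

**Lemma 3.** *Let $u_t=\mu*p_t$ and $v_t=\nu*p_t$, and suppose $N_\mu(2R)\le2\cdot4^dN_\mu(R/2)$. Then, with $C$ depending only on $d$,*

$$\min\{1,|S_\nu(0,R^2)-S_\mu(0,R^2)|^2\}\le C\int_{R^2/2}^{R^2}\int p_t|\nabla\log(v_t/u_t)|^2\,dz\,dt.$$

*Proof.* By scaling, take $R=1$. On $\Gamma=B_2\times[\frac12,1]$ we have $u\ge N_\mu(\frac12)/C$ and $|\nabla^ku|\le C_kN_\mu(2)$. So each derivative of $\log u$ is bounded on $\Gamma$ by a constant depending only on $d$ and its order. Put $f=v/u$, $\phi=\log f$ and $\epsilon^2=\int_\Gamma|\nabla\phi|^2$. It suffices to bound the difference by $C\epsilon$ when $\epsilon$ is small. We have

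$$\partial_tf=\tfrac12\Delta f+\nabla\log u\cdot\nabla f,\qquad\partial_t\phi=\tfrac12\Delta\phi+\tfrac12|\nabla\phi|^2+\nabla\log u\cdot\nabla\phi.$$

Let $\chi$ be a smooth, even probability density supported in $B_1$, and let $m=\chi*\phi$. The second equation and an integration by parts give $|m(x,t)-m(x,t')|\le C\epsilon$ for $x\in B_1$ and $t,t'\in[\frac12,1]$. Multiply $\nu$ by a constant so that $m(0,1)=0$. Poincaré's inequality then gives $\|\phi\|_{L^2(\Gamma)}\le C\epsilon$. It follows that $|m|\le C\epsilon$ on $\Gamma'=B_1\times[\frac12,1]$.

Since $\phi+C|x|^2$ is convex on $B_2$, we have $\phi\le m+C\le C$ on $\Gamma'$. Hence $\|f-1\|_{L^2(\Gamma')}\le C\epsilon$. Interior estimates for the linear equation satisfied by $f-1$ (Lieberman 1996) give $|f-1|+|\nabla f|+|\nabla^2f|\le C\epsilon$ at $(0,1)$. The result follows from (5) and $v=fu$. ∎

### A.2. Measures with no quadrupole

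Let $Z(\mu)$ be the closed set of $x$ such that $S_\mu(x,t)^\circ=0$ for all $t$. Call $\mu$ *balanced* if its support lies in $Z(\mu)$. Call a function *quadratic* if it has the form $a+\ell\cdot x+c|x|^2$, and a measure quadratic if it has such a density. Quadratic measures are balanced, but so is counting measure on $\mathbb Z^d$. The use below of a Gaussian transform that vanishes on the support follows Kirchheim and Preiss (2002).

**Lemma 4.** *Let $\mu$ be balanced.*

(i) *Either $\mu$ is quadratic or $Z(\mu)$ has no accumulation point.*

(ii) *There is $\sigma>0$, depending only on $d$, such that if $N_\mu(R)=O(R^\sigma)$ as $R\to\infty$, then $\mu$ is a point mass.*

*Proof.* By uniqueness of Laplace transforms, every $x\in Z=Z(\mu)$ satisfies

$$\int_A\{(y-x)(y-x)^T\}^\circ\,\mu(dy)=0\tag{7}$$

for every ball or sphere $A$ centered at $x$. On the other hand, *for a fixed bounded $A$ with $\mu(A)>0$, equation (7) has at most two solutions $x$.* Indeed, if $m$ and $V$ are the mean and covariance of the normalized restriction of $\mu$ to $A$, then (7) says that $\{(x-m)(x-m)^T\}^\circ=-V^\circ$. This determines $x-m$ up to sign.

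Since $u$ is analytic in $x$ and $t$, $Z$ is the zero set of the real analytic function $F(x)=\int_1^2|\{\nabla^2u_t(x)\}^\circ|^2dt$. Suppose first that $F\equiv0$. Then $\nabla^2u_t=gI$ for a function $g$, and $\partial_jg=\partial_i\partial_i\partial_ju_t=0$ for $i\ne j$. So every $u_t$ is quadratic. Letting $t\to0$ shows that $\mu$ is quadratic.

Suppose $F\not\equiv0$. Choose $y_0$ in the support of $\mu$ at which the order $k\ge1$ of vanishing of $F$ is least. Some derivative of $F$ of order $k-1$ vanishes on the whole support and has nonzero gradient at $y_0$. So there is a unit vector $\omega$ with $\omega\cdot(y-y_0)=O(|y-y_0|^2)$ on the support. Then $\{\omega\cdot(y-y_0)\}^2-|y-y_0|^2/d<0$ at all other points $y$ of the support near $y_0$. By (7) with $x=y_0$ and $A$ a small ball, these points carry no mass. Hence $y_0$ is an atom.

A real analytic set is a locally finite union of connected analytic manifolds (Bierstone and Milman 1988). So if $Z$ has an accumulation point, it contains an injective analytic arc $\gamma$. Let $A$ be the set of $y$ such that $|y-\gamma(s)|=|y_0-\gamma(s)|$ for all $s$. For $y\notin A$, this equality holds for only countably many $s$. By Fubini's theorem, for almost every $s$, the sphere about $\gamma(s)$ through $y_0$ has all of its mass on $A$. Then (7) holds for this fixed $A$ and infinitely many $x$. This is impossible because $y_0\in A$, and (i) follows.

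For (ii), the inequality $s+s^2\le C(e^{3s/8}-1)$ gives, for any measure,

$$\frac1{N_\mu(R)}\int\Big(\frac{|y|^2}{R^2}+\frac{|y|^4}{R^4}\Big)e^{-|y|^2/2R^2}\mu(dy)\le C\Big\{\frac{N_\mu(2R)}{N_\mu(R)}-1\Big\}.\tag{8}$$

Take $\sigma\le1$. There are arbitrarily large $R$ with $N_\mu(2R)\le4^\sigma N_\mu(R)$. For these $R$, consider

$$T_R(x)=\frac1{N_\mu(R)}\int\{(y-x)(y-x)^T\}^\circ e^{-|y-x|^2/2R^2}\mu(dy),$$

which vanishes on the support. By (8), its Taylor term of degree two at 0 is within $C\sigma|x|^2$ of $(xx^T)^\circ$. Its third derivatives are at most $C/R$ on $B_R$.

Along a subsequence, the terms of degree two converge to a form $T$. If $\sigma$ is small, then $|T(x)|\ge|x|^2/2$. On the support, $T$ is a pointwise limit of affine functions, so it agrees there with an affine function. The support is therefore bounded. By (7) for a large ball, it has at most two points, and a measure on two points is not balanced. ∎

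### A.3. Proof of Theorem 3

The main step bounds $\mathcal E_\mu(x,t)=t|\nabla u_t(x)|^2/u_t(x)$ by quantities seen from the support of $\mu$, with a small error that can later be absorbed.

**Lemma 5.** *For every $\eta>0$ there is $L=L(d,\theta,\eta)$ such that, for all $\mu$,*

$$\mathcal E_\mu(0,2)\le L\int_{B_L}\int_{1/L}^Lb_\mu(x,t)\,\frac{dt}t\,\mu(dx)+\eta\int_{1/2}^\infty\int\frac{\mathcal E_\mu(x,t)}{(t+|x|^2)^{(d+1)/2}}\,dx\,\frac{dt}t.\tag{9}$$

*Proof.* Suppose (9) fails for $\mu_n$ with $L=n$. Multiply $\mu_n$ by a constant so that $\mathcal E_n(0,2)=1$. Then the first double integral in (9) tends to 0 and the second is at most $1/\eta$. Since $\mathcal E=4t|\nabla\sqrt u|^2$, there are $s_n\in[\frac12,1]$ such that $g_n=(\mu_n*p_{s_n})^{1/2}$ satisfies $\int_{B_\rho}|\nabla g_n|^2\le C\rho^{d+1}$ for all $\rho\ge1$. Here and in the rest of this proof, $C$ does not depend on $n$ or $\rho$. If $m_n$ is the mean of $g_n$ on $B_1$, Poincaré's inequality gives

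$$\int_{B_\rho}(g_n-m_n)^2\,dx\le C\rho^{2d+3},\qquad\rho\ge1.\tag{10}$$

Passing to subsequences, we have two cases.

*Case 1: $m_n$ is bounded.* By (10), $\mu_n(B_\rho)\le C\rho^{2d+3}$. So we may assume that $\mu_n\to\mu$ vaguely, and that $u_n\to u$ locally uniformly for $t>0$, with all derivatives. The limit is nonzero because $1=\mathcal E_n(0,2)\le\int|y|^2p_2\,d\mu_n$.

As $b$ is a lower semicontinuous function of $S$, we obtain $b_\mu(x,t)=0$ for all $x$ in the support and all $t$. Thus $\mu$ is balanced and $D_\mu\ge\theta$ on its support. At an isolated point of the support, $D_\mu$ would tend to 0 with $t$. So there is no such point, and by Lemma 4(i), $\mu$ is quadratic.

The density of $\mu$ is nonnegative, and it is not constant because $\mathcal E_\mu(0,2)=1$. Hence $c>0$. For large $t$, this gives $\mathcal E_\mu(x,t)\ge t/C$ when $t\le|x|^2\le4t$. The last integral in (9) is then infinite for $\mu$, which contradicts Fatou's lemma.

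*Case 2: $m_n\to\infty$.* The function $h_n=(u_n-m_n^2)/m_n$ solves the heat equation. At time $s_n$ it equals $2(g_n-m_n)+(g_n-m_n)^2/m_n$, whose absolute value has integral at most $C\rho^{2d+3}$ over $B_\rho$. So we may assume that $h_n\to h$ locally uniformly for $t>1$, with all derivatives. In particular, $u_n/m_n^2\to1$ there. The measures $\mu_n/m_n^2$ have uniform polynomial growth by (10), so they converge vaguely to Lebesgue measure. By (5), locally uniformly for $t>1$,

$$m_nq_{\mu_n}\to t(\nabla^2h)^\circ/d,\qquad\mathcal E_n\to t|\nabla h|^2.$$

Since the first double integral in (9) tends to 0, we get $(\nabla^2h)^\circ=0$ for $t>1$. Thus $h(\cdot,t)$ is quadratic, and by the heat equation its gradient $\ell+2cx$ does not depend on $t$. The normalization gives $2|\ell|^2=1$. Fatou's lemma and symmetry in $x$ now give $\int_1^\infty t^{-1/2}dt<\infty$, a contradiction. ∎

*Proof of Theorem 3.* Apply Lemma 3 with $\mu$ equal to Lebesgue measure and $\nu=M$. Since $b\le C\min(1,|S-I|^2)$, we get $E\,b(s)\le C\int_{s^2/2}^{s^2}J(t)\,dt/t$. Integrating over $s$ and using $J\le d$ and Lemma 2(i) gives the first inequality in (4).

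Next apply (9) to the set $M/\sqrt\tau$ and integrate with respect to $\Pi$. By (2) and translation invariance, after cancelling a factor $\tau^{d/2}$,

$$J(2\tau)\le L|B_L|\int_{\tau/L}^{L\tau}E\,b(\sqrt t)\,\frac{dt}t+C\eta\int_{1/2}^\infty J(\tau t)\,t^{-3/2}dt,$$

where $C$ depends only on $d$. Integrate with respect to $d\tau/\tau$ over $[r^2,R^2]$, and put $A=\int_{r^2}^{R^2}J(\tau)\,d\tau/\tau$. Because $0\le J\le d$, replacing $J(\tau)$ by $J(\tau t)$ changes $A$ by at most $d|\log t|$. A similar bound holds for $E\,b\le2$. Hence

$$A\le C_L\Big\{1+\int_r^RE\,b(s)\,\frac{ds}s\Big\}+C\eta(A+1).$$

Choosing $C\eta\le\frac12$ and using Lemma 2(i) proves the second inequality.

For the last assertion, note that the existence and value of $\delta$ are the same from every event, and that $\log N(R)/\log R\to\delta$. Write $b_\theta$ to show the dependence on $\theta$. By Lemma 1(iii), if $\theta_1<\theta_2$, then $b_{\theta_1}(R)$ seen from one event is at most $o(1)$ plus twice $b_{\theta_2}(R)$ seen from any other.

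Let $G$ be the invariant event that $d-\delta\ge a$ and that $\beta\le a'$ as seen from some event of $M$. If $P(G)>0$, apply (4) conditional on $G$, with $r=1$ and with $\theta/2$ in place of $\theta$, and divide by $\log R$. The middle term becomes the mean of $d-\log\{N(R)/N(1)\}/\log R$. This variable is at most $d$, and by Lemma 1(i) its negative part has mean $O(1/\log R)$. So its mean tends to $E(d-\delta\mid G)$. Since $b$ is bounded, we conclude that $a\le2Ca'$.

Letting $a$ and $a'$ range over the rationals gives $d-\delta\le2C\beta$ almost surely. The reverse bound follows in the same way, with the inequalities defining $G$ reversed and $(\theta+d)/2$ in place of $\theta/2$. ∎

### A.4. Proof of Theorem 1

Along a single realization, the counts might increase abruptly at rare depths. The next lemma excludes this when enough nearby observers see a small quadrupole. Put $\kappa=1/(100d)$.

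**Lemma 6.** *Let $1\le t\le T$. Suppose every point of $B_2$ is within $\kappa$ of some $x$ with $|S_\mu(x,t)^\circ|\le\kappa\{1+D_\mu(x,t)\}$. Then $N_\mu(\sqrt t)\le CN_\mu(1)$, where $C$ depends only on $d$ and $T$.*

*Proof.* Let $\psi(x)=\log\int e^{x\cdot y/t-|y|^2/2t}\mu(dy)$, which is convex. Let $\pi_x$ be the probability measure proportional to $p_t(y-x)\mu(dy)$. Choose a unit vector $\omega$ that maximizes $\psi$ over $B_1$, so that $\nabla\psi(\omega)$ is a nonnegative multiple of $\omega$. Take $x$ as in the hypothesis, within $\kappa$ of $(1+\kappa)\omega$. Then $x\cdot\omega\ge1$, so $\psi(x)\ge\psi(\omega)$ by convexity. For $z\in B_1$,

$$\int e^{(z-x)\cdot y/t}\pi_x(dy)=e^{\psi(z)-\psi(x)}\le1,\qquad\text{and so}\qquad\int\{(z-x)\cdot y\}_+^2\,\pi_x(dy)\le2t^2.$$

Let $\xi$ be a unit vector orthogonal to $\omega$, and take $z_\pm=(1-\kappa)\omega\pm\sqrt\kappa\,\xi\in B_1$. Then

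$$\sqrt\kappa\,|\xi\cdot y|\le\max_\pm\{(z_\pm-x)\cdot y\}_++3\kappa|y|.$$

Hence $\int(\xi\cdot y)^2d\pi_x\le C+18\kappa\int|y|^2d\pi_x$. Writing $S$ and $D$ for the values at $(x,t)$, this gives $\xi^TS\xi\le C+72\kappa D$. The hypothesis gives $\xi^TS\xi\ge D/d-\kappa(1+D)$. Therefore $D\le C$.

It follows that $|\nabla\psi(x)|\le C$, so $\psi(0)\ge\psi(x)-C\ge\max_{B_1}\psi-C$. Thus $\int e^{z\cdot y/t}d\pi_0\le C$ for all $z\in B_1$, which gives $D_\mu(0,t)\le C$. The function $sD_\mu(0,s)$ is the mean of $|y|^2$ under an exponential tilt of $\mu$, and is nondecreasing in $s$. So $D_\mu(0,s)\le C$ on $[1,t]$. Integrating this bound on the slope of $\log N_\mu$ completes the proof. ∎

For $x\in M$, define

$$\alpha_x(R)=\int_{R^2}^{4R^2}\frac{|S_M(x,t)^\circ|}{1+D_M(x,t)}\,\frac{dt}t.$$

**Lemma 7.** *Almost surely on the event $H$ that $M$ is infinite and $\alpha_0(R)\to0$, we have $S(R)\to I$ and Theorem 1(c) holds.*

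*Proof.* By Lemma 1(iii), $H$ is invariant. By Egorov's theorem, there are $G_k\subset H$ with $P(H\setminus G_k)\le4^{-k}$ on which $\alpha_0(R)\to0$ uniformly. By Lemma 1(ii) and the Borel–Cantelli lemma, almost surely $\sup_RM_{H\setminus G_k}(B_R)/M(B_R)\le2^{-k}$ for all large $k$. So almost every realization in $H$ has, for each $\epsilon\in(0,1)$, a subset $M^\epsilon$ containing 0 such that

$$\sup_{x\in M^\epsilon}\alpha_x(R)\to0,\qquad M^\epsilon(B_R)\ge(1-\epsilon)M(B_R)\quad\text{for all }R.\tag{11}$$

Fix such a realization. The rest of the proof is deterministic. Step 4 is a connectedness argument in the spirit of Preiss (1987).

*Step 1: limits are balanced.* Let $\mu_R$ be the counting measure of $M/R$ divided by $N(R)$. Call a sequence $R_n\to\infty$ *tight* if $N(LR_n)/N(R_n)$ is bounded for each $L$. Along a subsequence of a tight sequence, $\mu_{R_n}$ converges vaguely to a measure $\mu$ with $N_\mu(1)=1$, and the Gaussian convolutions converge locally uniformly with all derivatives. We call $\mu$ a *limit*.

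By (11), $Z(\mu)$ contains 0 and every limit point of a sequence $x_n/R_n$ with $x_n\in M^\epsilon$. So a closed ball disjoint from $Z(\mu)$ eventually misses $M^\epsilon/R_n$. By the second part of (11), its interior has $\mu$-measure $O(\epsilon)$ for every $\epsilon$. Hence $\mu$ is balanced.

*Step 2: no limit has an atom at 0.* First, $D(R)$ does not tend to 0. If it did, we could take $R_n=|x_n|\to\infty$ with $x_n\in M^{1/2}$. This sequence would be tight, with limit a point mass at 0. By Step 1, $Z(\mu)$ would contain a unit vector, which is false for this measure.

Choose $\sigma'\in(0,\sigma]$ with $\sigma'<\limsup D$. We claim that there are $L,a>1$ such that $N(LR)\ge aN(R)$ for all large $R$. If not, there are $r_n\to\infty$ with $N(2nr_n)/N(r_n)\to1$. By (8), $D\to0$ uniformly on $[r_n,nr_n]$. Let $R_n$ be the last radius before $r_n$ at which $D=\sigma'$. Then $R_n\to\infty$ and $D\le\sigma'$ on $[R_n,nR_n]$.

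So $R_n$ is tight, and a limit satisfies $N_\mu(\rho)\le\rho^\sigma$ for $\rho\ge1$. By Lemma 4(ii), it is a point mass. It lies at 0 because $0\in Z(\mu)$. This contradicts $D_\mu(0,1)=\sigma'$ and proves the claim. Every limit therefore satisfies $N_\mu(L\rho)\ge aN_\mu(\rho)$ for all $\rho>0$, so that $\mu(\{0\})=N_\mu(0+)=0$.

*Step 3: some limit is quadratic.* We have $\int_0^{4n}D(e^s)\,ds\le4dn+O(1)$. By the Hardy–Littlewood maximal inequality, there are $\Lambda<\infty$ and $s_n\in[2n,3n]$ such that

$$|\log N(e^{s_n+h})-\log N(e^{s_n})|\le\Lambda|h|\qquad\text{for }|h|\le n.$$

The sequence $e^{s_n}$ is tight. A limit has $N_\mu(\rho)\ge\rho^\Lambda$ for $\rho<1$, so its support contains 0. By Step 2, 0 is not isolated in the support. By Lemma 4(i), $\mu$ is quadratic.

*Step 4: every sequence is tight and every limit is quadratic.* Quadratic functions form a finite-dimensional space. So there is $\epsilon>0$ such that every quadratic measure $\mu$ gives mass at least $2\epsilon\mu(B_3)$ to each ball of radius $\kappa/2$ centered in $B_2$. Call $R$ *full* if each such ball meets $M^\epsilon/R$. We need two facts.

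First, suppose a tight sequence $R_n$ has $\mu_{R_n}$ converging to a quadratic measure. Then for each $L$, all radii in $[R_n/L,LR_n]$ are eventually full. This follows from (11) and the choice of $\epsilon$, since dilations of quadratic measures are quadratic.

Second, any sequence of full radii $R_n\to\infty$ is tight. To see this, choose $A_n\subset M^\epsilon$ of bounded cardinality such that every point of $B_2$ is within $\kappa$ of $A_n/R_n$. For $L\ge1$, $\sum_{x\in A_n}\alpha_x(LR_n)\to0$. So for large $n$, the hypothesis of Lemma 6 holds for $\mu_{R_n}$ at some $t\in[L^2,4L^2]$. This bounds $N(LR_n)/N(R_n)$.

By Step 3 and the first fact, there are intervals $[r_n/n,r_n]$ of full radii with $r_n\to\infty$. Suppose there were arbitrarily large radii that are not full. Extending these intervals to the right, we would find $R_n\to\infty$ such that every radius in $[R_n/n,R_n]$ is full but some radius in $[R_n,2R_n]$ is not. By the second fact, $R_n$ is tight. By Step 1, for a limit $\mu$ and any $\rho\le1$, every point of $B_{2\rho}$ is within $\kappa\rho$ of $Z(\mu)$. So $Z(\mu)$ accumulates at 0, and $\mu$ is quadratic by Lemma 4(i). This contradicts the first fact. Hence all large radii are full, and the same reasoning applies to every sequence.

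*Step 5: every limit is uniform.* A limit with density $a+\ell\cdot x+c|x|^2$ has $a,c\ge0$ and

$$D_\mu(0,t)=d+\frac{2cdt}{a+cdt}.$$

So $\liminf D\ge d$, and equality holds because $N(R)=O(R^d)$. Suppose $\limsup D>d$. Then there are $d'\in(d,d+2)$ and $R_n\to\infty$ with $D(R_n)=d'$ and $D'(R_n)\le0$. A limit along $R_n$ has $a,c>0$, so $\partial_tD_\mu(0,1)>0$, a contradiction. Hence $D\to d$. Every limit then has $c=0$, and $\ell=0$ by nonnegativity. Thus $\mu_R$ converges to $(2\pi)^{-d/2}$ times Lebesgue measure, and the lemma follows. ∎

*Proof of Theorem 1.* Clearly (c) implies (a), and (b) implies $\alpha_0(R)\to0$. By Lemma 7, it remains to show that (a) implies $\alpha_0(R)\to0$. With $n(s)=M(B_s)-1$,

$$N(R)S(R)^\circ=-\int_0^\infty w'(r)\,n(rR)\,q_0(rR)\,dr.\tag{12}$$

Since $|w'(r)|\le-\frac d{dr}\{(r^2+4)e^{-r^2/2}\}$, we have $\int|w'(r)|\,n(rR)\,dr\le N(R)\{4+D(R)\}$. Under (a), $n|q_0|\le\epsilon n+C_\epsilon$ for every $\epsilon>0$. As $N(R)\to\infty$, (12) gives $|S^\circ|/(1+D)\to0$. ∎

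### A.5. Proof of Theorem 2

*(a) implies (b).* By the preceding proof and Lemma 7, $D\to d$. So $n(rR)/N(R)\le C(1+r)^{d+1}$ for all $r$ and all large $R$. Now apply Minkowski's inequality in $L^2(dR/R)$ to (12), noting that $q_0$ vanishes near 0.

*(b) implies (c).* The integral in (b) need not have finite mean, so we apply Theorem 3 to a subset of $M$. Let $G$ be the event that

$$\int_k^\infty|q(R)|^2\,\frac{dR}R\le1\qquad\text{and}\qquad|D(R)-d|\le\tfrac12\quad\text{for all }R\ge k/2.$$

Condition (b) implies $\alpha_0(R)\to0$. By Lemma 7, almost every infinite realization satisfying (b) lies in $G$ for some integer $k$. Fix $k$ with $P(G)>0$, and take $\theta=1$.

On $G$, Lemma 3 applies to $\mu=M$ and $\nu=M_G$ for every $R\ge k$. Here $D(R)\ge\frac32$, and $S^\circ/\operatorname{tr}S$ is Lipschitz on nonnegative definite matrices with trace at least 1. Hence

$$b_\nu(0,R^2)\le2|q(R)|^2+C\int_{R^2/2}^{R^2}\int p_t|\nabla\log(v_t/u_t)|^2\,dz\,dt.$$

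By Lemma 2(ii), $\int_k^\infty E\{b_\nu(0,R^2)\mid G\}\,dR/R<\infty$.

Put $X_R=(k/R)^dN_\nu(R)/N_\nu(k)$. Conditional on $G$, $\nu$ is point-stationary. So Theorem 3 bounds $E(-\log X_R\mid G)$ from above, and Lemma 1(i) bounds $E(X_R\mid G)$, uniformly in $R\ge k$. Fatou's lemma applied to $X_R-\log X_R\ge0$ shows that, almost surely on $G$, $X_R$ does not tend to 0. Since $N_\nu\le N$ and $N(R)/R^d\to(2\pi)^{d/2}\lambda$, we get $\lambda>0$.

*(c) implies (a).* This direction uses standard singular integral theory. Let $\Omega(x)=(xx^T/|x|^2)^\circ1\{0<|x|\le1\}$ and $\Omega_R(x)=R^{-d}\Omega(x/R)$. The kernel $\Omega$ has compact support, mean 0 and bounded variation, so $|\hat\Omega(\xi)|\le C\min(|\xi|,|\xi|^{-1})$. By Plancherel's theorem,

$$g(h)=\Big(\int_1^{R_0}|\Omega_R*h|^2\,\frac{dR}R\Big)^{1/2}$$

is bounded on $L^2$, uniformly in $R_0$. For $|x|>2|z|$, the norm of $\Omega_R(x-z)-\Omega_R(x)$ in $L^2(dR/R)$ is at most $C|z|^{1/2}|x|^{-d-1/2}$, so Hörmander's condition holds. By the vector-valued Calderón–Zygmund theorem (Benedek, Calderón and Panzone 1962), these two properties imply $|\{g(h)>a\}|\le C\|h\|_1/a$.

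Take $h=(\chi*M)1_{B_{L+R_0}}$, with $\chi$ as in Lemma 3. Integrate with respect to $\Pi$, and let $L$, $R_0$ and $a$ tend to $\infty$ in turn. This shows that $\int_1^\infty|\Omega_R*\chi*M(0)|^2dR/R$ is finite $\Pi$-almost everywhere. For $|z|\le\rho$,

$$|\Omega_R(x-z)-\Omega_R(x)|\le C_\rho R^{-d}\Big[1\{\big||x|-R\big|\le\rho\}+\frac{1\{|x|\le R\}}{1+|x|}\Big].$$

Since $M(B_R)=O(R^d)$, the sum of the right side over $x\in M$ is bounded and integrable with respect to $dR/R$ on $[1,\infty)$. So the event $\int_1^\infty|\Omega_R*M(0)|^2dR/R<\infty$ is translation invariant and has full $\Pi$-measure. By (2), it has probability 1.

If $\lambda>0$, then $n(R)$ and $N(R)$ are asymptotic to positive multiples of $R^d$, and $D\to d$. Hence $q_0(R)=R^d\,\Omega_R*M(0)/n(R)$ is square integrable with respect to $dR/R$. By (12) and Minkowski's inequality, so is $q$. Then $\alpha_0(R)\to0$, and Lemma 7 gives $q_0\to0$. ∎

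### A.6. Proofs of the corollaries

*Proof of Corollary 1.* The edge correction weights are at least 1 and tend to 1 uniformly. If the integral is finite, then $\lambda>0$ by Theorem 2. By Wiener's theorem, the number of ordered pairs in $W$ within distance $t$, divided by $|W|$, has a finite limit. So $\tilde K(t)$ tends to that limit divided by $\lambda^2$.

Otherwise $\lambda=0$. Let $G=\{M(B_t)>1\}$ and choose $z\in M_G$. By Lemma 1(ii) applied at $z$, the set $M_G$ contains a fraction bounded away from 0 of the events in every ball about $z$. So the sum in $\tilde K(t)$ is at least a positive multiple of $M(B_{R-t-2|z|})$. By polynomial growth, this count is at least $M(B_R)/2$ for arbitrarily large $R$. Along these radii, $\tilde K(t)$ is at least a positive multiple of $|B_R|/M(B_R)$, which tends to $\infty$. ∎

*Proof of Corollary 2.* We may assume $M\ne\{0\}$. Let $\pi$ be the probability distribution of the directions $x/|x|$ under the weights $w(|x|/R)$. Let $g$ be the difference of the indicators of the two caps, so that $|\int g\,d\pi|\le|c(R)|$. If the caps have centers $a_1$ and $a_2$, then $\int g(\omega)(\omega\omega^T)^\circ d\omega$ is a nonzero multiple of $a_1a_1^T-a_2a_2^T$. So $g$ has a nonzero spherical harmonic component of degree 2.

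Let $O$ be an independent, uniformly distributed rotation. By Schur orthogonality, the components of $g$ of different degrees make orthogonal contributions to $\int g(O\omega)\,\pi(d\omega)$, given $\pi$. The contribution of degree 2 has mean square equal to a fixed positive multiple of $|q(R)|^2$. Since $OM$ and $M$ have the same law, the inequality follows. Theorem 2 gives the last statement. ∎
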